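\documentclass[oneside,reqno,10pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Proj}{Proj}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\FF}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}

\begin{document}

\begin{center}
{\LARGE\sc CRRA Utility Maximization under Risk Constraints:\\[4pt] A Direct Proof}

\bigskip
Claude. Autonomous unpublished manuscript

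\bigskip
{\bf Abstract}
\end{center}

Moreno--Bromberg, Pirvu and R\'eveillac showed that a CRRA investor under dynamic risk
constraints has an optimal strategy, described by a quadratic BSDE. We give a short proof
that uses no BSDE theory. The solution is read off the Doob--Meyer decomposition of the
value process, whose drift is identified by stopping a nearly optimal strategy. We assume
that the integrated squared market price of risk is bounded, and that the constraint is
given by a Carath\'eodory function and permits holding only the bond. The proof covers all
exponents $p<1$, $p\neq0$. It applies in any filtration satisfying the usual conditions,
with an orthogonal martingale added to the equation when the filtration is not Brownian.
Under a monotonicity condition on the risk measure, three--fund separation follows by
elementary geometry.

\medskip
\begin{flushleft}
{\bf JEL classification:} G11, C61\\
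{\bf Mathematics Subject Classification (2020):} 91G10, 60H30, 93E20\\
{\bf Keywords:} BSDE, CRRA preferences, dynamic programming, opportunity process, risk constraints.
\end{flushleft}

\pagestyle{plain}

\section{Introduction}

This paper concerns an investor with utility $x^p/p$ who trades in an incomplete It\^o
market and must keep the risk of her portfolio below a given limit at all times. The
acceptable portfolios form a closed random set, which may be unbounded and non--convex. The
main theorem of Moreno--Bromberg, Pirvu and R\'eveillac \cite[Theorem 3.5]{MPR} states that
an optimal strategy exists, and expresses it and the value function through the solution of
a quadratic backward stochastic differential equation (BSDE). We prove this theorem from
textbook martingale theory.

\vspace{.15in}
{\bf Existing Research:}
Dynamic risk limits of this kind go back to \cite{CHI}. The proof in \cite{MPR} follows Hu,
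Imkeller and M\"uller \cite{HIM} and has three ingredients. Measurable correspondences make
the driver predictable. The existence theorem of Kobylanski \cite{Ko}, as extended by Morlais
\cite{Mo}, solves the equation. Kazamaki's theorem on BMO martingales completes the
verification. Cheridito and Hu \cite{CH} allow general stochastic constraints and
consumption, and they also import the solution from quadratic BSDE theory. That theory
carries most of the weight: the driver is approximated, a comparison theorem orders the
approximate solutions, and their martingale parts are shown to converge strongly. Later
approaches use contraction in BMO for smooth drivers \cite{Te}, Malliavin calculus and
approximation \cite{BE}, or other stability theorems \cite{BEK,JZ}.

A second line of work starts from the value process; see \cite{EK,MT}. Dynamic programming
gives an inequality for its drift, as in \cite{LQ}, and the difficulty is to obtain
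equality. Nutz \cite{Nu} obtains it for power utility and closed constraints in a general
filtration, assuming that an optimal strategy exists. Delbaen, Hu and Bao
\cite[Theorem 2.2]{DHB} obtain it for deterministic convex drivers of quadratic growth, by
finding an optimal measure through weak compactness and proving that it is equivalent to
$\PP$. Much earlier, Davis \cite{Da} used nearly optimal controls and weak compactness of
Girsanov densities for the same purpose, with drifts that obey a bound independent of the
control.

\vspace{.15in}
{\bf Our Contribution:}
We follow the second line, and replace compactness by one estimate, Step 3 in the proof of
Proposition~\ref{prop:exist}. Take a strategy that is optimal up to $\delta^2$, and stop when
the $p$-th power of its normalized wealth falls to $\delta$. Up to that time the expected gap
in the drift inequality is at most $\delta$. Large positions carry a quadratic cost, so
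stopping occurs with probability $O(1/|\log\delta|)$. Hence there is no gap.

We have not seen this estimate elsewhere. The other steps adapt known arguments: dynamic
programming as in \cite{EK,LQ,Nu,DHB}, verification as in \cite{HIM} with the uniform
integrability argument of \cite{CH}, and the selection procedure of \cite{KRN}. All are
proved here. The resulting proof needs no approximating equations, comparison or stability
theorem, weak compactness, change of measure or BMO theory. It yields the dynamic version
\cite[Theorem 3.6]{MPR}, uniqueness for the BSDE and the case $p<0$ at the same time. Two
hypotheses of \cite{MPR} have to be made precise, namely the bound on the market price of
risk and the filtration. Remarks~\ref{rem:theta} and~\ref{rem:filtration} show why.

\vspace{.15in}
Section~\ref{sec:model} sets up the model and Section~\ref{sec:analysis} proves the main
theorem. Section~\ref{sec:distortion}, which that proof does not use, treats three--fund
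separation. The appendix contains one lemma on measurability.

\section{Model Description and Problem Formulation}\label{sec:model}

\subsection{The Financial Market}
Let $(\Omega,\FF,\{\FF_t\}_{t\in[0,T]},\PP)$ satisfy the usual conditions, and let $W$ be an
$m$--dimensional Brownian motion in this filtration. A prime denotes transposition and
$|\cdot|$ the Euclidean norm. There is a bond with constant rate $r$, and there are $n$
stocks with
\[
dS^i_t=S^i_t\Big((r+\mu^i_t)\,dt+\sum_{j=1}^m\sigma^{ij}_t\,dW^j_t\Big),
\]
where $\mu$ and $\sigma$ are predictable and $\int_0^T(|\mu|+|\sigma|^2)\,dt<\infty$ a.s.

\begin{assumption}\label{ass:market}
The matrix $\sigma$ has rank $n$, and the market price of risk
$\theta:=\sigma'(\sigma\sigma')^{-1}\mu$ satisfies $\int_0^T|\theta|^2dt\le c$ a.s.\ for some
constant $c$.
\end{assumption}

\begin{remark}\label{rem:theta}
Assumption 2.3 of \cite{MPR} is printed as a uniform bound on
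$\sigma'(\sigma\sigma')^{-1}\sigma\mu$, a product that is undefined unless $n=m$. We read it
as a uniform bound on $\theta$, as in \cite{HIM}; this implies the bound above. The literal
reading would not even make the value finite. Take $n=m=1$, $T=2$, $\mu=1$, and let
$\theta=1/\sigma$ equal $1$ on $[0,1]$ and $(1+W_1^2/4)^{1/2}$ afterwards. The printed
assumption holds, but for $p=4/5$ the portfolio with volatility $5\theta\one_{(1,2]}$ has
expected utility proportional to $\E\exp(W_1^2/2)=\infty$.
\end{remark}

\subsection{Trading strategies and wealth}
A strategy is a predictable $\R^n$--valued process $\zeta$ of proportions of wealth held in
the stocks. We always write $\pi:=\sigma'\zeta$, so that $\zeta'\mu=\pi'\theta$. The strategy
is \emph{admissible} if $\E\int_0^T|\pi|^2dt<\infty$. Its wealth solves
\[
dX^\zeta=X^\zeta\big((r+\pi'\theta)\,dt+\pi'dW\big),\qquad X^\zeta_0=x>0.
\]
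Fix $p<1$, $p\ne0$. We work with the continuous positive process
\begin{equation}\label{eq:Gamma}
\Gamma^\zeta_t:=\big(e^{-rt}X^\zeta_t/x\big)^p
=\exp\Big(p\int_0^t\big(\pi'\theta-\tfrac12|\pi|^2\big)\,du+p\int_0^t\pi'dW\Big).
\end{equation}

\subsection{The risk constraints}
In \cite{MPR}, a portfolio $a\in\R^n$ is acceptable at time $t$ if the risk $\rho_t$ of its
projected relative gain, over a window of fixed length, is at most a predictable limit
$K_t$. Let $\phi_t(\omega,a)$ be this risk minus $K_t(\omega)$, and put
\[
\cA^\rho_t:=\{a\in\R^n:\phi_t(a)\le0\},\qquad \tilde\cA^\rho_t:=\sigma_t'\cA^\rho_t .
\]
We use only the following properties, both taken from \cite[Section 2.4]{MPR}.

\begin{assumption}\label{ass:risk}
The real--valued function $\phi$ is Carath\'eodory, that is, continuous in $a$ and
predictable in $(t,\omega)$. Moreover $0\in\cA^\rho_t$.
\end{assumption}

After discarding a null set, we may suppose that both assumptions hold everywhere. Since
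$\sigma_t'$ is injective, $\tilde\cA^\rho_t$ is closed. We write
$\Proj(y,\tilde\cA^\rho_t)$ for the non--empty set of its points nearest to $y$.

\subsection{The optimization problem}
Let $\cA^\rho$ be the set of admissible $\zeta$ with $\zeta_t\in\cA^\rho_t$ for all $t$, and
let $U_p(x)=x^p/p$. The value function and its dynamic version are
\[
v(x):=\sup_{\zeta\in\cA^\rho}\E\,U_p(X^\zeta_T),\qquad
v(t,x):=\esssup_{\zeta\in\cA^\rho}\E\big[U_p(xX^\zeta_T/X^\zeta_t)\,\big|\,\FF_t\big].
\]
A strategy in $\cA^\rho$ is \emph{optimal} if it attains $v(x)$.

\section{Analysis}\label{sec:analysis}

Assumptions~\ref{ass:market} and~\ref{ass:risk} are in force from now on. Besides It\^o
calculus we use the following standard facts; see \cite{DM,EK}.
\begin{itemize}
\item[(a)] An upward directed family of random variables contains a sequence that increases
to its essential supremum.
\item[(b)] A supermartingale with right--continuous mean has a c\`adl\`ag version. A local
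supermartingale with bounded initial value is a supermartingale if it is non--negative or of
class (D). The latter means that its values at stopping times are uniformly integrable.
\item[(c)] (Doob--Meyer) A bounded c\`adl\`ag supermartingale is $V_0+M-A$, with $M$ a
square--integrable martingale, $A$ predictable and non--decreasing, and $M_0=A_0=0$. A
decomposition into a local martingale and a predictable process of finite variation starting
at $0$ is unique.
\item[(d)] (Kunita--Watanabe) Such an $M$ equals $\int H'dW+N$, with $\E\int_0^T|H|^2dt<\infty$
and $N$ a martingale with $[N,W]=0$. In the augmented filtration of $W$, every local
martingale $N$ with $[N,W]=0$ is constant.
\end{itemize}

For $a\in\R^n$ and $z\in\R^m$ let
$\tilde z:=\sigma_t'(\sigma_t\sigma_t')^{-1}(\mu_t+\sigma_tz)/(1-p)$ and
\begin{equation}\label{eq:g}
g_t(a,z):=a'(\mu_t+\sigma_tz)-\tfrac{1-p}2|\sigma_t'a|^2
=\tfrac{1-p}2\big(|\tilde z|^2-|\sigma_t'a-\tilde z|^2\big).
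\end{equation}
The maximum over $a\in\cA^\rho_t$ is
\[
G_t(z):=\tfrac{1-p}2\big(|\tilde z|^2-\dist(\tilde z,\tilde\cA^\rho_t)^2\big),
\]
and it is attained exactly when $\sigma_t'a\in\Proj(\tilde z,\tilde\cA^\rho_t)$. In this
notation the BSDE of \cite{MPR} is
\begin{equation}\label{eq:BSDE}
Y_t=-\int_t^TZ_u'\,dW_u-\int_t^Th(u,Z_u)\,du,\qquad h(t,z):=-pr-\tfrac12|z|^2-pG_t(z).
\end{equation}
By It\^o's formula, the substitution $Y_t=\log L_t+pr(T-t)$ makes it equivalent to the case
$N=0$ of
\begin{equation}\label{eq:L}
dL_t=L_{t-}\big(Z_t'\,dW_t-pG_t(Z_t)\,dt\big)+dN_t,\qquad L_T=1.
\end{equation}
This is the Bellman equation of \cite{Nu}.

\begin{definition}
A solution of \eqref{eq:L} consists of a positive c\`adl\`ag adapted process $L$ with
$\log L$ bounded, a predictable $Z$ with $\E\int_0^T|Z|^2dt<\infty$, and a local martingale
$N$ with $N_0=0$ and $[N,W]=0$, for which \eqref{eq:L} holds.
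\end{definition}

One computation serves for both existence and verification. Suppose that $L,Z,N$ have the
regularity just described and that
\begin{equation}\label{eq:LA}
dL=L_-Z'dW+dN-p\,dA,
\end{equation}
with $A$ predictable, of finite variation and $A_0=0$. For admissible $\zeta$ we have
$d\Gamma^\zeta=p\Gamma^\zeta(g(\zeta,0)\,dt+\pi'dW)$ and $g(\zeta,0)+\pi'Z=g(\zeta,Z)$. The
product rule therefore shows that
\begin{equation}\label{eq:key}
\tfrac1p\,\Gamma^\zeta L+\int_0^\cdot\Gamma^\zeta\,dD^\zeta\ \text{ is a local martingale, where }\
D^\zeta:=A-\int_0^\cdot L\,g(\zeta,Z)\,dt .
\end{equation}

\begin{lemma}\label{lem:select}
Let $Z$ be predictable with $\E\int_0^T|Z|^2dt<\infty$. Then $G(Z)$ is predictable, and there
is $\zeta^*\in\cA^\rho$ with $g(\zeta^*,Z)=G(Z)$ everywhere.
\end{lemma}

\begin{proof}
Let $d:=\dist(\tilde Z,\tilde\cA^\rho)$. We apply Lemma~\ref{lem:app} to
$\psi(a)=\max\{\phi(a),\,|\sigma'a-\tilde Z|-b\}$. For constant $b$ it shows that $\{d\le b\}$
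is predictable, so $d$ and $G(Z)$ are predictable. For $b=d$ it then provides $\zeta^*$.
Since $0\in\tilde\cA^\rho$ we have $d\le|\tilde Z|$, whence
\begin{equation}\label{eq:bound}
|\sigma'\zeta^*|\le2|\tilde Z|\le2(|\theta|+|Z|)/(1-p).
\end{equation}
Thus $\zeta^*$ is admissible.
\end{proof}

\begin{lemma}\label{lem:moment}
There is a constant $\kappa>0$ such that
$\frac1p\E[\Gamma^\zeta_T/\Gamma^\zeta_t\,|\,\FF_t]\le\kappa/p$ for all $t$ and all
admissible $\zeta$. If $\E\,\Gamma^\zeta_T<\infty$, which is automatic for $p>0$, then
$\Gamma^\zeta$ is of class (D).
\end{lemma}

\begin{proof}
Let $p>0$. Since $g(\zeta,0)\le|\theta|^2/(2-2p)$, the process
$\Gamma^\zeta\exp(-\frac p{2-2p}\int_0^\cdot|\theta|^2dt)$ is a positive local
supermartingale, hence a supermartingale. With $\kappa=e^{pc/(2-2p)}$ this gives the
inequality, and also $\E\,\Gamma^\zeta_\tau\le\kappa$ for all stopping times $\tau\le T$. The
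same bound for an exponent $q\in(p,1)$ says that
$\sup_\tau\E(\Gamma^\zeta_\tau)^{q/p}<\infty$, which implies class (D).

Let $p<0$. Since $\pi'\theta-\frac12|\pi|^2\le\frac12|\theta|^2$ and $\int\pi'dW$ is a
martingale, \eqref{eq:Gamma} and Jensen's inequality give
$\E[\Gamma^\zeta_T\,|\,\FF_\tau]\ge e^{pc/2}\,\Gamma^\zeta_\tau$. Both claims follow, with
$\kappa=e^{pc/2}$.
\end{proof}

\begin{proposition}\label{prop:exist}
Equation \eqref{eq:L} has a solution.
\end{proposition}

\begin{proof}
\emph{Step 1: the value process.} Let $\cB$ be the set of $\zeta\in\cA^\rho$ for which
$\log\Gamma^\zeta$ is bounded, and put
\[
J^\zeta_t:=\tfrac1p\,\E[\Gamma^\zeta_T/\Gamma^\zeta_t\,|\,\FF_t],\qquad
V_t:=\esssup_{\zeta\in\cB}J^\zeta_t,\qquad L:=pV.
\]
Then $L_T=1$. By Lemma~\ref{lem:moment} and because $0\in\cB$, the process $L$ lies between
$1$ and $\kappa$.

If $\zeta,\eta\in\cB$, switching from $\zeta$ to $\eta$ at time $t$ on an event of $\FF_t$
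gives another element of $\cB$. Switching on $\{J^\eta_t>J^\zeta_t\}$ shows that the family
$(J^\zeta_t)_{\zeta\in\cB}$ is upward directed. So $J^{\eta_k}_t\uparrow V_t$ for some
$\eta_k\in\cB$. Switching from $\zeta$ to $\eta_k$ on all of $\Omega$ gives
$\E[\Gamma^\zeta_tJ^{\eta_k}_t\,|\,\FF_s]\le\Gamma^\zeta_sV_s$ for $s\le t$. Letting
$k\to\infty$, we find that $\Gamma^\zeta V$ is a bounded supermartingale for every
$\zeta\in\cB$, and that
\begin{equation}\label{eq:mean}
\E V_t=\sup_{\zeta\in\cB}\tfrac1p\,\E[\Gamma^\zeta_T/\Gamma^\zeta_t].
\end{equation}
In particular $V$ is a supermartingale. Its mean is non--increasing and, by \eqref{eq:mean},
a supremum of continuous functions. It is therefore right--continuous, and we may take $V$
c\`adl\`ag.

\smallskip
\emph{Step 2: the drift inequality.} By (c) and (d), $L$ has the form \eqref{eq:LA} with $A$
non--decreasing. Here $\E\int_0^T|Z|^2dt<\infty$, because $L$ is bounded away from $0$. For
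$\zeta\in\cB$, \eqref{eq:key} identifies $\int\Gamma^\zeta dD^\zeta$ as the non--decreasing
process in the Doob--Meyer decomposition of $\Gamma^\zeta V$. Thus $D^\zeta$ is
non--decreasing and, by \eqref{eq:mean},
\begin{equation}\label{eq:regret}
\inf_{\zeta\in\cB}\E\int_0^T\Gamma^\zeta\,dD^\zeta
=\inf_{\zeta\in\cB}\big(\E V_0-\tfrac1p\,\E\,\Gamma^\zeta_T\big)=0 .
\end{equation}
Take $\zeta^*$ from Lemma~\ref{lem:select} and let
\[
D^*:=D^{\zeta^*}=A-\int_0^\cdot L\,G(Z)\,dt .
\]
Then $D^*\le D^\zeta$ for all $\zeta\in\cB$. Let
$\tau_k:=\inf\{t:|\log\Gamma^{\zeta^*}_t|\ge k\}\wedge T$. Since
$\zeta^*\one_{[0,\tau_k]}\in\cB$, and a.s.\ $\tau_k=T$ for large $k$, the process $D^*$ is
non--decreasing too. It remains to prove $D^*_T=0$, for then \eqref{eq:LA} is \eqref{eq:L}.

\smallskip
\emph{Step 3: equality.} Let $\delta\in(0,1)$; constants $C$ below do not depend on
$\delta$. By \eqref{eq:regret}, choose $\zeta\in\cB$ with
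$\E\int_0^T\Gamma^\zeta dD^\zeta\le\delta^2$, and let
\[
\tau:=\inf\{t:\Gamma^\zeta_t\le\delta\}\wedge T .
\]
As $\Gamma^\zeta\ge\delta$ on $[0,\tau]$, we have $\E D^\zeta_\tau\le\delta$. By \eqref{eq:g}
and $A\ge0$,
\[
\int_0^\tau L\,|\pi-\tilde Z|^2dt\le\frac2{1-p}\,D^\zeta_\tau+\int_0^TL\,|\tilde Z|^2dt .
\]
Since $\log L$ is bounded, it follows that $\E\int_0^\tau|\pi|^2dt\le C$. Then
\eqref{eq:Gamma} and It\^o's isometry give $\E|\log\Gamma^\zeta_\tau|\le C$. On $\{\tau<T\}$
we have $\Gamma^\zeta_\tau=\delta$, and on $\{\tau=T\}$ we have $D^*_T\le D^\zeta_\tau$. By
Markov's inequality,
\[
\E[D^*_T\wedge1]\le\E D^\zeta_\tau+\PP(\tau<T)\le\delta+\frac C{|\log\delta|}.
\]
Letting $\delta\to0$ gives $D^*_T=0$.
\end{proof}

We can now prove Theorems 3.5 and 3.6 of \cite{MPR}.

\begin{theorem}\label{thm:main}
Let $p<1$, $p\neq0$, and let Assumptions~\ref{ass:market} and~\ref{ass:risk} hold. Then
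\eqref{eq:L} has a unique solution $(L,Z,N)$. An optimal strategy exists, and
$\zeta\in\cA^\rho$ is optimal if and only if
\begin{equation}\label{eq:proj}
\sigma_t'\zeta_t\in\Proj(\tilde Z_t,\tilde\cA^\rho_t)\qquad dt\otimes d\PP\text{--a.e.}
\end{equation}
With $Y_t:=\log L_t+pr(T-t)$,
\[
v(x)=U_p(x)\,\E\,e^{Y_0},\qquad v(t,x)=U_p(x)\,e^{Y_t}.
\]
In the augmented filtration of $W$ we have $N=0$ and $v(x)=U_p(x)e^{Y_0}$, and $(Y,Z)$ is the
unique solution of \eqref{eq:BSDE} with $Y$ bounded and $\E\int_0^T|Z|^2dt<\infty$.
\end{theorem}

\begin{proof}
Let $(L,Z,N)$ be any solution; one exists by Proposition~\ref{prop:exist}. For
$\zeta\in\cA^\rho$, \eqref{eq:key} holds with
\[
D^\zeta=\int_0^\cdot L\,\big(G(Z)-g(\zeta,Z)\big)\,dt .
\]
So $R^\zeta:=\Gamma^\zeta L/p$ is a local supermartingale, and it is a local martingale
exactly when \eqref{eq:proj} holds. In that case the positive local martingale
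$\Gamma^\zeta L$ is integrable, so $\E\,\Gamma^\zeta_T<\infty$. Whenever
$\E\,\Gamma^\zeta_T<\infty$, Lemma~\ref{lem:moment} shows that $R^\zeta$ is of class (D).
It is then a supermartingale, that is,
\begin{equation}\label{eq:verify}
\tfrac1p\,\E[\Gamma^\zeta_T/\Gamma^\zeta_t\,|\,\FF_t]\le\tfrac1p\,L_t,
\end{equation}
and it is a martingale (equivalently, has constant mean) if and only if \eqref{eq:proj}
holds.

If $\E\,\Gamma^\zeta_T=\infty$, then $p<0$ and $\zeta$ has expected utility $-\infty$.
Inequality \eqref{eq:verify} still holds. On
$B_k:=\{\E[\Gamma^\zeta_T/\Gamma^\zeta_t\,|\,\FF_t]\le k\}$ it follows from the previous case
applied to $\zeta\one_{(t,T]\times B_k}$, and outside $\bigcup_kB_k$ its left side is
$-\infty$.

Lemma~\ref{lem:select} provides a strategy that satisfies \eqref{eq:proj}, and hence equality
in \eqref{eq:verify}. Since $U_p(X^\zeta_T)=x^pe^{prT}R^\zeta_T$, this proves the statements
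on optimal strategies and both formulas for $v$. The formula for $v(t,x)$ determines $L$.
Then $d[L,W]=LZ\,dt$ determines $Z$, and \eqref{eq:L} determines $N$. In the augmented
filtration of $W$, the $\sigma$--algebra $\FF_0$ is trivial and $N=0$ by (d).
\end{proof}

\begin{remark}\label{rem:filtration}
The filtration is left unspecified in \cite{MPR}, but \eqref{eq:BSDE} presupposes martingale
representation, and $N$ cannot be omitted in general. Take $n=m=1$, $\sigma=1$, no constraint
and $\mu=\xi\one_{(T/2,T]}$, where $\xi\in\{0,1\}$ is an independent fair coin revealed at
$T/2$. Then $L$ is a constant before $T/2$, while $L_{T/2}=\exp(p\xi T/(4-4p))$. So $L$ jumps,
and by uniqueness \eqref{eq:BSDE} has no solution in the class above.
\end{remark}

\begin{remark}
The BMO property in \cite[Corollary 3.4]{MPR} was not needed, but it follows as in
\cite[Lemma 2.2]{DHB}. If $|V|\le b$, It\^o's formula for $(b-V)^2$ and $dA\ge0$ give
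$\E\big[[V]_T-[V]_\tau\,\big|\,\FF_\tau\big]\le4b^2$ for all stopping times $\tau\le T$. As
$d[V]\ge p^{-2}L^2|Z|^2dt$, the martingale $\int Z'dW$ is in BMO. By \eqref{eq:bound}, so is
$\int(\sigma'\zeta^*)'dW$.
\end{remark}

\section{Time Consistent Distortion Risk Measures}\label{sec:distortion}

For these risk measures, the constraint sets in \cite[Section 4]{MPR} are
\begin{equation}\label{eq:form}
\cA^\rho_t=\{a:f(a'\mu_t,|\sigma_t'a|)\le K_t\},
\end{equation}
with
\begin{equation}\label{eq:f}
f(x,y)=\int_{[0,1]}\Big[1-\exp\Big(\big(r+x-\tfrac12y^2\big)\Delta+\Phi^{-1}(u)\,y\sqrt\Delta\Big)\Big]\,\nu(du).
\end{equation}
Here $\Delta$ is the length of the window, $\Phi$ is the standard normal distribution
function, and $\nu$ is the probability measure defined by the distortion. This $f$ is
non--increasing in $x$. It is non--decreasing in $y$ if $\nu$ is carried by $(0,\frac12]$, as
it is for VaR and TVaR of a loss tail of probability at most $\frac12$.

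\begin{proposition}\label{prop:funds}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:form} holds with some $f$
that is non--increasing in $x$ and non--decreasing in $y$. Then every optimal strategy has
the form
\[
\zeta=\beta_1\,(\sigma\sigma')^{-1}\mu+\beta_2\,(\sigma\sigma')^{-1}\sigma Z
\qquad dt\otimes d\PP\text{--a.e.},
\]
with real predictable processes $\beta_1,\beta_2$. Without monotonicity in $y$, this still
holds a.e.\ outside the set where $\theta\ne0$ and $\tilde Z$ is a negative multiple of
$\theta$.
\end{proposition}

\begin{proof}
Fix $(t,\omega)$ at which \eqref{eq:proj} holds. The set $\tilde\cA^\rho$ consists of the $w$
in the range of $\sigma'$ with $f(w'\theta,|w|)\le K$, and this range contains $\theta$ and
$\tilde Z$. Write $w^\perp$ for the component of $w$ orthogonal to $\theta$. If $\tilde Z=0$,
then $\pi=0$. Otherwise let
\[
\hat\pi:=\begin{cases}
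\pi-\pi^\perp+|\pi^\perp|\,\tilde Z^\perp/|\tilde Z^\perp|&\text{if }\tilde Z^\perp\ne0,\\
|\pi|\,\theta/|\theta|&\text{if $\tilde Z$ is a positive multiple of $\theta$},\\
\pi-\pi^\perp&\text{if $\tilde Z$ is a negative multiple of $\theta$}.
\end{cases}
\]
Then $\hat\pi\in\tilde\cA^\rho$, and only the last case uses monotonicity in $y$. Unless
$\hat\pi=\pi$, it is strictly closer to $\tilde Z$ than $\pi$ is. This follows from the
Cauchy--Schwarz inequality in the first two cases and from Pythagoras' theorem in the last.
Hence $\pi=\hat\pi$ lies in the span of $\theta$ and $\tilde Z$. The Gram--Schmidt formulas
give predictable coefficients. Now multiply by $(\sigma\sigma')^{-1}\sigma$.
\end{proof}

\begin{remark}
Theorem 4.2 of \cite{MPR} is stated without monotonicity in $y$ and without an exceptional
set. For general $f$ of the form \eqref{eq:f}, some restriction is needed. In the Brownian
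filtration take $n=m=2$, $\sigma=I$, $T=2$, $p=\frac12$, $r=\frac18$, $K=0$, $\Delta=1$, and
let $\nu$ be the unit mass at $\Phi(1)$. The constraint reads
$\pi'\theta\ge\frac12|\pi|^2-|\pi|-\frac18$.

On $[0,1]$ let $\theta=(2,0)'$ and $Z=(-3,0)'\one_{[0,\tau]}$, where
$\tau=\inf\{t:|W^1_t|=1\}\wedge1$. Solve \eqref{eq:L} forward with $N=0$. Then $\log L$ is
bounded, and $L_1>1$ if the constant $L_0$ is large. On $(1,2]$ let
$\theta=(\sqrt{2\log L_1},0)'$, $Z=0$ and $L_t=L_1^{2-t}$. There $\tilde Z=2\theta$ is
acceptable, so $pG(0)=\log L_1$. Thus $(L,Z,0)$ is the solution of \eqref{eq:L}.

On $[0,\tau]$ we have $\tilde Z=-\theta$, and every acceptable $\pi$ satisfies
\[
|\pi-\tilde Z|^2\ge2|\pi|^2-2|\pi|+\tfrac{15}4\ge\tfrac{13}4 .
\]
The value $\frac{13}4$ is attained exactly at $\pi=\frac14(-1,\pm\sqrt3)'$. So every optimal
strategy takes a position in the second stock, although neither fund does.
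\end{remark}

\section{Conclusions}

Under Assumptions~\ref{ass:market} and~\ref{ass:risk}, the BSDE of the risk--constrained CRRA
problem can be solved directly from the control problem. The quadratic cost of large
positions keeps $\Gamma^\zeta$ away from zero, with high probability, for nearly optimal
$\zeta$, and this forces equality in the drift inequality. The constraint sets enter the
main theorem only through the zero portfolio and a predictable choice of a nearest point.

\appendix
\section{Properties of the constraint sets}

The selection below is that of Kuratowski and Ryll--Nardzewski \cite{KRN}, carried out with
dyadic cubes.

\begin{lemma}\label{lem:app}
Let $\psi$ be a Carath\'eodory function and $F_t(\omega):=\{a\in\R^n:\psi_t(\omega,a)\le0\}$.
Then the set $\{F\ne\emptyset\}$ is predictable. If $F$ is never empty, there is a
predictable process with values in $F$.
\end{lemma}

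\begin{proof}
For a closed dyadic cube $Q$, continuity and compactness give
\[
\{F\cap Q\ne\emptyset\}=\Big\{\inf_{a\in Q\cap\mathbb Q^n}\psi(a)\le0\Big\},
\]
which is predictable. A countable union gives the first claim. For the second, enumerate the
closed dyadic cubes. Let $Q_0$ be the first cube of side $1$ that meets $F$, and let
$Q_{k+1}$ be the first cube of side $2^{-k-1}$ inside $Q_k$ that meets $F$. The centers of
the $Q_k$ are predictable, and they converge to a point of the closed set $F$.
\end{proof}

\end{document}
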